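# Scoring Rules as Distance Minimizers: A Proof One Item at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viappiani showed that a scoring rule with strictly decreasing weights returns exactly the rankings that minimize the total positional Spearman distance to the input. We give a short, self-contained proof. Up to a constant, the total distance is a sum of convex functions of one variable, one for each item, and the rule's outputs are the rankings that minimize all these functions at once. The proof does not invoke the rearrangement inequality, exchange items, use induction or treat ties separately. It also covers plurality, veto, top-$k$, biased scoring rules and partial rankings.

## 1 Introduction

A population of rankings can be summarized by awarding points to the items and sorting them, or by seeking the ranking closest to the population. When the two methods agree, a search through $n!$ rankings reduces to a sort. This is useful in clustering, where centroids are recomputed many times.

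The agreement between Borda count and Spearman distance is classical [Cook and Seiford, 1982; Marden, 1996]. The main theorem of [Viappiani, 2015], its Proposition 3, extends it to all strictly decreasing weights. The proof given there expands the squares and then states, without argument, how a ranking that maximizes the cross term must be ordered. That step is the rearrangement inequality with its equality case, and it carries the content of the theorem.

The step is needed because items compete for positions. The total distance is a sum over items, but several items may have the same cheapest position, so the terms cannot be minimized separately. We remove the competition by adding a price to each position. Every ranking fills every position once, so prices change the total only by a constant. With suitable prices, the cheapest positions of an item are exactly those that the scoring rule can give it. Prices are a classical tool for assignment problems [Koopmans and Beckmann, 1957]. Here they can be read off a graph of the sorted scores against the weights.

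## 2 Scores and Distances

There are $n$ items. A ranking is a permutation $\pi\in S_n$, where $\pi(i)$ is the position of item $i$. We write $\langle 1,3,2\rangle$ for the ranking that lists items $1,3,2$ from the top. The input rankings are $\sigma_1,\dots,\sigma_m$.

### 2.1 Sorting by Score

Given real scores $v(1),\dots,v(n)$, a ranking $\pi$ is *sorted* if $v(i)>v(j)$ implies $\pi(i)<\pi(j)$. Let $s_1\ge\dots\ge s_n$ list the scores, with repetitions. A ranking is sorted exactly when its scores, read from the top, form this list. In symbols,

$$\pi\text{ is sorted}\iff s_{\pi(i)}=v(i)\ \text{ for every } i. \tag{1}$$

The *scoring rule* with weights $w(1)\ge\dots\ge w(n)$ returns all the rankings sorted by

$$v(i)=\sum_{u=1}^m w(\sigma_u(i)).$$

### 2.2 Minimizing a Distance

Any real function $d$ of two rankings will be called a distance. Its total over the input is $D(\pi)=\sum_u d(\pi,\sigma_u)$.

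**Definition 1.** [Viappiani, 2015] A distance *characterizes* a rule if, for every input, the set of minimizers of $D$ on $S_n$ equals the set of rankings that the rule returns.

The *positional Spearman distance* is

$$d_{PS}(\pi,\sigma)=\sum_{i=1}^n\big[w(\pi(i))-w(\sigma(i))\big]^2 .$$

## 3 From Distance Minimization to Scoring Rules

**Proposition 1.** [Viappiani, 2015] *If $w(1)>\dots>w(n)$, then $d_{PS}$ characterizes the scoring rule with weights $w$.*

**Proof:** Join the consecutive points $(w(r),s_r)$ by segments, and extend horizontally at both ends. Since $w$ is strictly decreasing, this is the graph of a continuous nondecreasing function $f$ with $f(w(r))=s_r$. Let $F$ be an antiderivative of $f$, and put $h_i(x)=F(x)-v(i)\,x$. Every ranking fills each position once, so expanding the squares gives

$$D(\pi)=2\sum_{r=1}^n\big[m\,w(r)^2-F(w(r))\big]\;+\;2\sum_{i=1}^n h_i\big(w(\pi(i))\big). \tag{2}$$

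The first sum does not depend on $\pi$. As $h_i'=f-v(i)$ is nondecreasing, $x$ minimizes $h_i$ on $\mathbb R$ exactly when $f(x)=v(i)$. For $x=w(\pi(i))$, this condition reads $s_{\pi(i)}=v(i)$. By (1), a sorted ranking therefore minimizes every term of the second sum, and any other ranking misses the minimum in at least one term. ■

With $w(r)=n+1-r$, the distance is $\sum_i[\pi(i)-\sigma(i)]^2$, and we recover the result on Borda count.

As an illustration, take $w=(3,1,0)$ and the inputs $\langle1,2,3\rangle$ and $\langle3,2,1\rangle$, so that $v=(3,2,3)$. The contribution of item 1 or item 3 to $D$ is $9,5,9$ in the first, second and third position. That of item 2 is $8,0,2$. All three items are thus cheapest in the middle. With $F(0)=0$, Equation 2 replaces these costs by $2h_i(w(r))$, which is $-1,-1,0$ for items 1 and 3, and $5,1,0$ for item 2. The conflict has disappeared: items 1 and 3 take the first two positions in either order, and item 2 comes last.

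The proof never used how the numbers $v(i)$ arise from the input, except to obtain Equation 2. It therefore also yields the remaining characterizations in [Viappiani, 2015].

**Proposition 2.** *Suppose that*

$$d(\pi,\sigma)=K-\sum_{i=1}^n a(\pi(i))\,b_\sigma(i), \tag{3}$$

*where $K$ is constant, $a$ is strictly decreasing and the $b_\sigma(i)$ are real numbers. Then $d$ characterizes the rule that sorts by $v(i)=\sum_u b_{\sigma_u}(i)$.*

**Proof:** Define $f$, $F$ and $h_i$ as before, with $a$ in place of $w$. Then

$$D(\pi)=mK-\sum_r F(a(r))+\sum_i h_i\big(a(\pi(i))\big).$$

Again $a(\pi(i))$ minimizes $h_i$ exactly when $s_{\pi(i)}=v(i)$, and (1) gives the result. ■

Table 1 lists the instances. For top-$k$, Equation 3 becomes

$$d(\pi,\sigma)=\sum_{r=1}^k\pi(\sigma^{-1}(r))-\frac{k(k+1)}2 .$$

The case $k=1$ is Viappiani's plurality distance $\pi(\sigma^{-1}(1))-1$. The case $k=n-1$ is his veto distance $n-\pi(\sigma^{-1}(n))$. The last row is his item-weighting positional Spearman distance, and the resulting score is the biased score $\phi_i+z_i\sum_u w(\sigma_u(i))$, for arbitrary real $z_i$ and $\phi_i$. In the last two rows our constants $K$ differ from those printed in his paper, which does not affect the minimizers.

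*Table 1: Distances of the form (3), with $w$ strictly decreasing.*

| Rule | $K$ | $a(r)$ | $b_\sigma(i)$ | Propositions in [Viappiani, 2015] |
|---|---|---|---|---|
| Scoring rule, Borda | $2\sum_r w(r)^2$ | $2w(r)$ | $w(\sigma(i))$ | 1, 3 |
| Top-$k$, plurality, veto | $-k(k+1)/2$ | $-r$ | $1$ if $\sigma(i)\le k$, else $0$ | 4, 6, 7 |
| Biased scoring rule | $2\sum_r w(r)^2$ | $2w(r)$ | $z_iw(\sigma(i))+\phi_i/m$ | 8 |

## 4 Partial Rankings

Suppose that an input $\sigma$ orders only some of the items, and let $\hat\sigma$ be a uniformly random full ranking consistent with it. The *expected distance* from $\pi$ to $\sigma$ is $E[d(\pi,\hat\sigma)]$. The *expected rule* sorts the items by $\sum_u E[b_{\hat\sigma_u}(i)]$.

**Proposition 3.** *For every distance as in Proposition 2, the expected distance characterizes the expected rule.*

**Proof:** By linearity, the expected distance has the form (3), with $E[b_{\hat\sigma}(i)]$ in place of $b_\sigma(i)$. The proof of Proposition 2 uses the inputs only through these numbers, so it applies unchanged. ■

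This includes the result of [Kamishima and Akaho, 2009] on expected Borda count and both parts of Proposition 10 in [Viappiani, 2015].

## 5 Conclusion

We obtained the characterization of scoring rules, ties included, from one identity and the fact that a differentiable convex function is minimized exactly where its derivative vanishes.

The shortest earlier route that we know completes Viappiani's argument with the exchange proof of the rearrangement inequality [Hardy *et al.*, 1952, Section 10.2; Vince, 1990]. One computes the effect of swapping two items and deduces that no unsorted ranking is optimal. For the converse, one notes that an optimum exists and that all sorted rankings have the same value. A two-item comparison followed by induction is likewise used for Bregman divergences in [Acharyya *et al.*, 2012]. The exchange proof is itself short, so our gain is in structure more than in length. No ranking is modified, no pair of items is examined, and a single equivalence gives both inclusions. In return we use one fact of elementary calculus.

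Geometrically, Proposition 1 presents scoring rules as mean proximity rules in the sense of [Zwicker, 2008; Lahaie and Shah, 2014]. Fujishige and Nakada [2026] give a short least-squares account of scoring rules in which the minimum is taken over all of $\mathbb R^n$. In that problem the items do not compete, and the optimum, the mean score vector, need not be a permutation of the weights. Equation 2 makes the problem over $S_n$ separate in the same way.

The convex potential is not our invention. Integrating a monotone function is the idea behind Young's inequality [Young, 1912]. Certifying an optimal matching by the derivative of a convex function is standard in optimal transport and the theory of cyclic monotonicity [Rockafellar, 1966; De Pascale *et al.*, 2023]. Our contribution is its use for these characterizations, which we have not seen elsewhere, with the interpolation chosen so that the first-order condition is exactly the definition of the rule.
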